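# Nonparametric Regression on Arbitrary Designs: Minimax Risk and the Cost of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax risk of regression over a Hölder ball on the unit cube, with Gaussian errors of known variance, is found up to constants for every fixed placement of the sample points. The dimension $d$, the smoothness $\alpha$ and the measure against which the loss is integrated are arbitrary, and the constants depend on neither the points nor the measure. The risk is the integral of the pointwise risk: up to these constants, one prior is least favorable and one linear estimator is minimax at all points at once. For squared error, the cost of not knowing $\alpha$ is also found for each design. Necessary and sufficient conditions follow for attaining the rate $n^{-2\alpha/(2\alpha+d)}$ in Lebesgue integrated squared error from recorded random sample points. For a renewal process with gaps $\xi_i/n$, where $\xi_i$ has a fixed law of mean one, the condition is $\mathbb P(\xi_1>t)=O(t^{-(4\alpha+1)/(2\alpha+1)})$. For independent points with a fixed density $p$, it is $\int p^{-2\alpha/(2\alpha+d)}<\infty$.

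*MSC2020:* Primary 62G08; secondary 62C20, 62G20.
*Key words and phrases.* Irregular design, minimax risk, adaptive, Hölder class, renewal process, covariate shift

## 1 Introduction

Consider observations

$$y_i=f(x_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with recorded sample points $x_i\in[0,1]^d$, independent standard normal errors and known $\sigma>0$. If the points form a regular grid and $f$ lies in a Hölder ball $\Lambda^\alpha$, the best possible order of the integrated squared error is

$$n^{-2\alpha/(2\alpha+d)}.\tag{2}$$

For $d=1$, block thresholding attains (2) without knowledge of $\alpha$; see Hall et al. (1998) and Cai (1999).

Cai and Brown (1999) came within a logarithmic factor of this rate for uniformly distributed points, and Chicken (2003) removed the factor. Chicken (n.d.) gave broader sufficient conditions for $\alpha\ge1/2$. There the points may follow a renewal process whose gaps have mean $1/n$ and variance $O(n^{-2})$, or they may be independent with order statistics within about $n^{-1/2}$ of a grid. That paper left open whether such conditions are necessary. Two general questions lie behind this one. How accurately can $f$ be estimated from a given set of sample points? How much is lost on that set when $\alpha$ is unknown?

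Partial answers are available. Guerre (2000) bounded the pointwise risk of nearest neighbor estimators on arbitrary designs. Kerkyacharian and Picard (2004), Gaïffas (2009) and Antoniadis et al. (2014) treated univariate design densities that satisfy a Muckenhoupt condition or vanish in a prescribed way. Work on covariate shift integrates the error against a second measure $Q$. For $\alpha\le1$, Pathak et al. (2022) found minimax rates over classes of pairs of measures, and Schmidt-Hieber and Zamolodtchikov (2024) found local rates for univariate Lipschitz regression under a doubling condition. For unrestricted designs, Pathak et al. (2024) determined the minimax risk over ellipsoids. Juditsky and Nemirovski (2018) showed that linear estimators are within a logarithmic factor of minimax over a larger family of convex sets. Without noise, Krieg and Sonnleitner (2024) described the Lebesgue error of a point set through the sizes of its holes.

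In this paper both questions are answered, up to constants, for Hölder balls of known radius. No condition is placed on the fixed design, on $d$, on $\alpha$ or on $Q$. The main theorem says that the minimax integrated risk has the order of the integral of the pointwise minimax risk. The pointwise risk is described by the modulus of continuity of Donoho (1994). What is new is a single prior that is least favorable, up to a constant, at every point. A second theorem describes, for squared error, which risks can be attained simultaneously over different values of $\alpha$.

The difficulty lies in the case $\alpha>1$. The risk at a point is then not determined by the number of nearby observations. It also depends on whether they lie close to the zero set of a smooth function, and this may happen at any number of scales. The proof shows that only boundedly many scales matter at each point. It draws on ideas developed for Whitney's extension problem by Fefferman (2005) and Carruth et al. (2020): convex sets of Taylor polynomials, their comparison with rescaled norms, and dyadic stopping rules.

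Notation is set in Section 2. Section 3 constructs the estimators and states the general theorems. Section 4 turns them into necessary and sufficient conditions on random processes and distributions. Proofs are in Section 5.

## 2 Designs and function spaces

Let $I_0=[0,1]^d$, with the maximum norm $|\cdot|$. Write $\alpha=r+s$, where $r\ge0$ is an integer and $0<s\le1$. Let $|\nabla^jf(x)|$ be the operator norm of the $j$th derivative, and set

$$\|f\|_\alpha=\max\left\{\max_{0\le j\le r}\sup_x|\nabla^jf(x)|,\ \sup_{x\ne y}\frac{|\nabla^rf(x)-\nabla^rf(y)|}{|x-y|^s}\right\}.$$

The balls $\Lambda^\alpha=\{f:\|f\|_\alpha\le1\}$ decrease as $\alpha$ increases, and they are compact in $C^r(I_0)$. A ball of radius $M$ is reduced to this case by dividing the data by $M$.

A design is summarized by a finite measure $\mu$:

$$\mu=\sigma^{-2}\sum_i\delta_{x_i}\quad\text{for fixed points},\qquad \mu=n\sigma^{-2}G\quad\text{for iid points with known law }G.$$

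Points may be repeated. Write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$. In both cases the Kullback–Leibler divergence between the laws of the data under $f$ and $f+g$ is $\|g\|_\mu^2/2$. The perturbations that cannot be reliably detected are therefore

$$\mathcal K=\{g\in\Lambda^\alpha:\|g\|_\mu\le1\}.$$

For a multi-index $k$ of order $|k|\le r$, define

$$\omega_{\alpha,k}(x)=\sup_{g\in\mathcal K}\partial^kg(x),\qquad\omega_\alpha=\omega_{\alpha,0}.$$

These functions are continuous. They are positive, since $\mathcal K$ contains a small multiple of each monomial. For a probability measure $Q$ on $I_0$, put

$$R_\alpha=\int\omega_\alpha^2\,dQ,\qquad \Omega_\alpha(t)=\max\{\|g\|_Q^2:g\in\Lambda^\alpha,\ \|g\|_\mu^2\le t\}.$$

Rescaling $g$ shows that

$$\Omega_\alpha(t)\le\max(1,t)\,R_\alpha.\tag{3}$$

Boundaries of dyadic cubes are assigned so that each generation partitions $I_0$. The side of a cube $I$ is $h_I$. The measure $Q$ is called *doubling* if $Q(I)\le C_QQ(I')$ whenever $I'$ is a dyadic child of $I$. Lebesgue measure is an example.

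The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 3 The estimators

For $w\in L^2(\mu)$, let

$$Y(w)=\sigma^{-2}\sum_iw(x_i)y_i.$$

Its mean is $\langle w,f\rangle_\mu$. For fixed points it is normal with variance $\|w\|_\mu^2$. For iid points and $f\in\Lambda^\alpha$, its variance is at most $(1+\sigma^{-2})\|w\|_\mu^2$. The weights come from the following known fact (Ibragimov and Khas'minskii (1985), Donoho (1994)).

**Lemma 1** *Let $\mathcal F$ be a convex symmetric class of bounded measurable functions, $L$ a linear functional bounded on $\mathcal F$, and $t>0$. There is $w\in L^2(\mu)$ such that*

$$\sup_{g\in\mathcal F}|Lg-\langle w,g\rangle_\mu|+\sqrt t\,\|w\|_\mu\le\sup\{Lg:g\in\mathcal F,\ \|g\|_\mu^2\le t\}.$$

Apply this with $\mathcal F=\Lambda^\alpha$, $Lg=\partial^kg(x)$ and $t=1$. The functions $\partial^kg$ are equicontinuous and $\omega_{\alpha,k}$ is bounded away from zero. At the cost of a factor 2, the weights $w_x$ can therefore be taken constant in $x$ on the cells of a fine dyadic grid:

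$$\sup_{g\in\Lambda^\alpha}|\partial^kg(x)-\langle w_x,g\rangle_\mu|+\|w_x\|_\mu\le2\omega_{\alpha,k}(x).\tag{4}$$

The *linear estimator* is $\bar f_k(x)=Y(w_x)$. It does not depend on $Q$.

The *adaptive estimator* is defined for fixed points. It depends on $Q$, on a lower limit $\alpha_0>0$ for the smoothness, and on a number $\tau>0$, the risk to be tolerated at the smoothest functions. With $\sup\emptyset=0$, set

$$T_\alpha(\tau)=\sup\{\Omega_\alpha(t):t\ge0,\ \Omega_\alpha(t)\ge\tau e^t\},\qquad A_\alpha(\tau)=\tau+R_\alpha+T_\alpha(\tau).\tag{5}$$

Let $\rho_j^2=2^j\tau$, and let $\mathcal F_j$ be the union of those $\Lambda^\alpha$, $\alpha\ge\alpha_0$, for which $A_\alpha(\tau)\le\rho_j^2$. The index $j$ runs from the first value with $\mathcal F_j$ nonempty, which is at least 1, to the first value with $A_{\alpha_0}(\tau)\le\rho_j^2$. For each $j$ proceed as follows.

1. Form the linear estimator $\bar f$ of $f$, with $\mathcal F_j$ in place of $\Lambda^\alpha$. Its noise is $W\varepsilon$ for a linear map $W:\mathbb R^n\to L^2(Q)$. Let $H$ be spanned by the $j$ leading left singular vectors of $W$, or be the range of $W$ if its rank is less than $j$. Let $\Pi$ be the orthogonal projection on $H$.
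2. Choose a $1/2$-net of the unit sphere of $H$ with at most $5^j$ elements. For each $v$ in the net, take $w_v$ from Lemma 1 with $\mathcal F=\mathcal F_j$, $Lg=\langle v,g\rangle_Q$ and $t=j$.
3. Let $z\in H$ be the minimizer of $\max_v|\langle v,z\rangle_Q-Y(w_v)|$ with least norm. Put $f^{(j)}=z+(\mathrm{Id}-\Pi)\bar f$.

Finally, following Lepski (1991), set $\hat f_\tau=f^{(\hat\jmath)}$, where

$$\hat\jmath=\min\{j:\|f^{(j)}-f^{(l)}\|_Q\le96\rho_l\text{ for all }l>j\}.$$

**Theorem 1** *Let $d\ge1$, $\alpha>0$ and $0<q<\infty$. For every fixed design there is a prior $\pi$ on $\Lambda^\alpha$ such that, for all $x\in I_0$ and $|k|\le r$,*

$$\inf_Z\int\mathbb E_f|Z-\partial^kf(x)|^q\,\pi(df)\ \asymp\ \sup_{f\in\Lambda^\alpha}\mathbb E_f|\bar f_k(x)-\partial^kf(x)|^q\ \asymp\ \omega_{\alpha,k}(x)^q,$$

*where the infimum is over all statistics. Consequently, for every $Q$,*

$$\inf_{\tilde f}\sup_{f\in\Lambda^\alpha}\mathbb E_f\int|\tilde f-\partial^kf|^q\,dQ\ \asymp\ \int\omega_{\alpha,k}^q\,dQ.\tag{6}$$

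*The constants depend only on $d$, $\alpha$ and $q$. For $q=2$ the same holds for iid points with any known law, with constants that also depend on $\sigma$.*

Thus $R_\alpha$ is the order of the minimax squared error. On no design can a nonlinear estimator, or knowledge of $Q$, gain more than a constant factor. This is a property of Hölder balls and not a consequence of convexity. For $L^2$ Sobolev balls the pointwise rate is slower than the integrated rate, even on a regular grid.

**Theorem 2** *Fix any design, any $Q$, and any $\alpha_0>0$ and $\tau>0$.*

*(a) With an absolute constant $C$, for all $\alpha\ge\alpha_0$,*

$$\sup_{f\in\Lambda^\alpha}\mathbb E_f\|\hat f_\tau-f\|_Q^2\le CA_\alpha(\tau).$$

*(b) If an estimator $\tilde f$ has risk $\tau$ at $f=0$, then for all $\alpha>0$, with $c$ depending only on $d$ and $\alpha$,*

$$\sup_{f\in\Lambda^\alpha}\mathbb E_f\|\tilde f-f\|_Q^2\ge cA_\alpha(\tau).$$

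Any estimator with positive finite risk at zero is therefore matched by some $\hat f_\tau$, up to constants, on all the balls with $\alpha\ge\alpha_0$ simultaneously. The cost of adaptation is the term $T_\alpha(\tau)$.

Two familiar cases lie at opposite ends of this result. Take equispaced points in $[0,1]$ and $\tau=1/n$, so that $t\le\log n$ in (5). If $Q$ is Lebesgue measure, then $\Omega_\alpha(t)\le C(t/n+n^{-2\alpha})$ by (8) below. The cost is negligible, as it is for block thresholding. If $Q$ is a point mass, $T_\alpha$ gives the logarithmic loss found by Lepski (1991). Cai and Low (2005) studied the passage between these cases for shrinking intervals in the white noise model.

The next theorem evaluates the moduli. Call a dyadic cube *sparse* if $h_I^{2\alpha}\mu(I)\le1$. Subcubes of sparse cubes are sparse, and the maximal sparse cubes form a finite partition $\mathcal D_\alpha$ of $I_0$.

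**Theorem 3** *Let $\mu$ be any finite measure on $I_0$.*

*(a) If $Q$ is doubling, then with constants depending only on $d$, $\alpha$ and $C_Q$,*

$$R_\alpha\asymp\sum_{I\in\mathcal D_\alpha}h_I^{2\alpha}Q(I),\tag{7}$$

$$\Omega_\alpha(t)\asymp\sup\Big\{\sum_{I\in\mathcal I}h_I^{2\alpha}Q(I):\sum_{I\in\mathcal I}h_I^{2\alpha}\mu(I)\le t\Big\},\tag{8}$$

*where $\mathcal I$ ranges over families of disjoint dyadic cubes.*

*(b) Let $d=1$, and let $\Gamma_\delta(x)$ be the matrix with entries $\int_{|u-x|\le\delta}((u-x)/\delta)^{i+j}\,\mu(du)$, $0\le i,j\le r$. With constants depending only on $\alpha$,*

$$\omega_\alpha(x)^2\asymp\sup_{0<\delta\le1}\big[(\delta^{-2\alpha}\mathrm{Id}+\Gamma_\delta(x))^{-1}\big]_{00}.$$

Part (b) makes the univariate minimax risk explicit for every $Q$. Part (a) does need a condition on $Q$ when $\alpha>1$. If all sample points lie on one face of $I_0$, the distance to that face belongs to $\mathcal K$. At distance $b$ from the face, $\omega_\alpha$ is then at least $b$. When the points are dense in the face, counting them would suggest only $b^\alpha$.

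Unlike wavelet estimators that treat the data as equispaced, these estimators use the recorded locations. Their weights solve convex problems, and no claim of $O(n)$ computation is made.

## 4 Random processes and designs

Now let the sample points be random, finite in number, and independent of the errors. The estimators of Section 3 are applied conditionally on the points, so they do not use the law of the design. The choices in their construction are subject to Borel conditions and are taken to be measurable in the design. Let

$$\mathcal R_\alpha=\inf_{\tilde f}\sup_{f\in\Lambda^\alpha}\mathbb E\|\tilde f-f\|_Q^2,$$

where the expectation includes the design, and $\tilde f$ is allowed to depend on its law.

**Theorem 4** *Let $Q$ be doubling and let $\alpha>0$ not be an integer. For every point process,*

$$\mathcal R_\alpha\asymp\mathbb E\sum_{I\in\mathcal D_\alpha}h_I^{2\alpha}Q(I),$$

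*where $\mathcal D_\alpha$ is computed from the observed points. The constants depend only on $d$, $\alpha$ and $C_Q$. The upper bound also holds for integer $\alpha$.*

For the last two theorems $Q$ is Lebesgue measure, $\sigma$ is fixed and $n\to\infty$. Fix any $0<\alpha_0\le\alpha_1$, with integers allowed. Let $\hat f$ be the adaptive estimator with $\tau=R_{\alpha_1}$, computed from the observed points. Say that $\hat f$ is *rate adaptive* if its maximal risk over $\Lambda^\alpha$ is $O(n^{-2\alpha/(2\alpha+d)})$ for each $\alpha\in[\alpha_0,\alpha_1]$.

**Theorem 5** *Let $d=1$. Let $\xi_i$ be iid and positive, with mean 1 and a law not depending on $n$. Let the sample points be those $S_i=(\xi_1+\dots+\xi_i)/n$ that lie in $[0,1]$. The following are equivalent:*

*(i) $\mathcal R_{\alpha_1}=O(n^{-2\alpha_1/(2\alpha_1+1)})$;*

*(ii) $\mathbb P(\xi_1>t)=O(t^{-(4\alpha_1+1)/(2\alpha_1+1)})$ as $t\to\infty$;*

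*(iii) $\hat f$ is rate adaptive.*

The exponent in (ii) increases from 1 to 2 with the smoothness. Finite variance, as assumed in Chicken (n.d.), is therefore sufficient at every smoothness, including $\alpha<1/2$. It is necessary at none.

**Theorem 6** *Let the $n$ sample points be iid from a fixed distribution $G$ on $[0,1]^d$, and let $p$ be the density of its absolutely continuous part. The following are equivalent:*

*(i) $\mathcal R_{\alpha_1}=O(n^{-2\alpha_1/(2\alpha_1+d)})$;*

*(ii) $\int p(x)^{-2\alpha_1/(2\alpha_1+d)}\,dx<\infty$;*

*(iii) $\hat f$ is rate adaptive.*

Integrals of this kind occur in the asymptotic risk of variable bandwidth smoothers for regular densities; see Fan and Gijbels (1992). Here $G$ need have no regularity at all, and it is unknown to $\hat f$.

## 5 Proofs

### 5.1 Preliminaries

*Proof of Lemma 1.* For $z\in L^2(\mu)$, let

$$\phi(z)=\sup\{Lg:g\in\mathcal F,\ \|g-z\|_\mu^2\le t\},$$

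with value $-\infty$ if the set is empty. This function is concave, bounded above, and nonnegative near 0. Hence it has a supergradient $w$ at 0. For $g\in\mathcal F$ and $\|e\|_\mu^2\le t$,

$$Lg\le\phi(g+e)\le\phi(0)+\langle w,g\rangle_\mu+\langle w,e\rangle_\mu.$$

Minimize over $e$, and apply the result to both $g$ and $-g$. ∎

**Lemma 2** *Suppose that under a prior $f=f_0+\zeta g$, where $\zeta$ is a fair sign independent of the random function $f_0$, and $g$ is fixed with $\|g\|_\mu\le1/2$. Then every statistic $Z$ satisfies $|Z-\partial^kf(x)|\ge|\partial^kg(x)|$ with probability at least $1/4$.*

*Proof.* Given $f_0$, the two laws of the data have divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Any guess of $\zeta$ is thus wrong with probability at least $1/4$. Apply this to the guess whose value of $\partial^kf(x)$ is nearer to $Z$. ∎

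Fix a smooth $\psi$ with $0\le\psi\le1$, supported in the interior of $I_0$ and equal to 1 on $[1/4,1/2]^d$. For a dyadic cube $I$ with lowest corner $a$, put $\psi_I(x)=h_I^\alpha\psi((x-a)/h_I)$. Then $\psi_I=h_I^\alpha$ on a grandchild of $I$, called its *core*. Any sum of the $\psi_I$ over finitely many disjoint cubes has $\|\cdot\|_\alpha\le C$.

### 5.2 Theorem 1

The theorem rests on the following geometric statement. Its constants depend only on $d$ and $\alpha$.

**Proposition 1** *For every finite measure $\mu$ there are finitely many functions $g_\nu\in\mathcal K$ such that no point lies in more than $K$ of their supports, and*

$$\omega_{\alpha,k}(x)\le C\max_\nu|\partial^kg_\nu(x)|\qquad\text{for all }x\in I_0,\ |k|\le r.$$

*Proof. Step 1: two norms on polynomials.* Let $\mathcal P$ be the space of polynomials of degree at most $r$, and let $\kappa$ be its dimension. Write $J_xg\in\mathcal P$ for the Taylor polynomial of $g$ at $x$.

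The set $J_x\mathcal K$ is compact, convex and symmetric. Since $\mu$ is finite, it contains a neighborhood of 0 that does not depend on $x$. By John's ellipsoid theorem there is a Euclidean norm $\|\cdot\|_x$ on $\mathcal P$ whose unit ball $E_x$ satisfies

$$E_x\subset J_x\mathcal K\subset\sqrt\kappa\,E_x.\tag{9}$$

For $0<\delta\le1$ define a second Euclidean norm by

$$|P|_{x,\delta}^2=\sum_{|k|\le r}\big(\delta^{|k|-\alpha}\partial^kP(x)\big)^2.$$

Since $s\le\alpha-|k|\le\alpha$,

$$(\delta/\delta')^s|P|_{x,\delta}\le|P|_{x,\delta'}\le(\delta/\delta')^\alpha|P|_{x,\delta},\qquad\delta'\le\delta.\tag{10}$$

Taylor's theorem gives

$$|J_xg|_{x,\delta}\le C\big(|J_yg|_{y,\delta}+\|g\|_\alpha\big),\qquad|x-y|\le4\delta.\tag{11}$$

Let $\lambda_1(x,\delta)\ge\dots\ge\lambda_\kappa(x,\delta)>0$ be the singular values of the identity map from $(\mathcal P,\|\cdot\|_x)$ to $(\mathcal P,|\cdot|_{x,\delta})$. There are subspaces $U_i(x,\delta)$ of dimension $i$ and $V_i(x,\delta)$ of codimension $i-1$ with

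$$|P|_{x,\delta}\ge\lambda_i\|P\|_x\ \text{ on }U_i,\qquad|P|_{x,\delta}\le\lambda_i\|P\|_x\ \text{ on }V_i.$$

By the minimax characterization of singular values, (10) also holds with $\lambda_i(x,\cdot)$ in place of $|P|_{x,\cdot}$.

*Step 2: the critical scales.* There is a constant $C_1\ge1$ such that

$$\lambda_i(x,\delta)\le C_1\big(\lambda_i(y,\delta)+1\big),\qquad|x-y|\le4\delta.\tag{12}$$

To see this, use (9) to lift a $\|\cdot\|_x$-orthonormal basis of $U_i(x,\delta)$ to functions in $\mathcal K$. This gives a linear map $P\mapsto g_P$ with $J_xg_P=P$ and $g_P\in\sqrt\kappa\,\|P\|_x\mathcal K$. By counting dimensions, some $P\in U_i(x,\delta)$ with $\|P\|_x=1$ has $J_yg_P\in V_i(y,\delta)$. For this $P$, (9) gives $\|J_yg_P\|_y\le\kappa$, and (11) gives

$$\lambda_i(x,\delta)\le|P|_{x,\delta}\le C\big(\kappa\lambda_i(y,\delta)+\sqrt\kappa\big).$$

Put $B=2C_1$. Let $\delta_i(x)$ be the largest $\delta\in\{1,1/2,1/4,\dots\}$ with $\lambda_i(x,\delta)\ge B$. These scales exist by (10), they are bounded below by a positive number depending on $\mu$, and they are nonincreasing in $i$. If $|x-y|\le4\delta_i(x)$, then (12) gives $\lambda_i(y,\delta_i(x))\ge1$. Hence, by (10),

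$$\delta_i(y)\ge\tfrac12B^{-1/s}\delta_i(x).\tag{13}$$

Let $I_i(x)$ be the dyadic cube of side $\delta_i(x)$ containing $x$. Write $3I$ for the closed cube with the center of $I$ and three times its side. If $3I_i(x)$ meets $3I_i(y)$, then $|x-y|\le4\max(\delta_i(x),\delta_i(y))$. By (13) the two sides are then comparable.

For fixed $i$, the cubes $I_i(x)$ whose triples contain a given point therefore have boundedly many sizes, and there are at most $4^d$ of each size. Let $\mathcal W$ be the finite family consisting of $I_0$ and all the cubes $I_i(x)$, for $1\le i\le\kappa$ and $x\in I_0$. Each point lies in $3I$ for at most $C$ members $I$ of $\mathcal W$.

*Step 3: the functions $g_\nu$.* For $I\in\mathcal W$, put $[g]_I=\sup_{y\in I}|J_yg|_{y,h_I}$. Call $g\in\mathcal K$ an *$I$-atom* if it vanishes outside $3I$ and $[g]_I\le1$. Set

$$\mathcal S(x,\delta)=\{P\in\mathcal P:\|P\|_x\le1,\ |P|_{x,\delta}\le1\}.$$

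There is a constant $C_0$ with the following property. If $x\in I$ and $P\in\mathcal S(x,h_I)$, then $P=C_0J_xa$ for some $I$-atom $a$.

Indeed, by (9), $P=J_xg$ with $g\in\mathcal K$. By (11), $|\nabla^jg|\le Ch_I^{\alpha-j}$ for $j\le r$ within distance $4h_I$ of $x$. Take a smooth cutoff $0\le\chi\le1$, equal to 1 near the closure of $I$ and supported in $3I$, with $|\nabla^j\chi|\le Ch_I^{-j}$ for $j\le r+1$. Leibniz's rule gives $\|\chi g\|_\alpha\le C$. Also $[\chi g]_I\le C$ and $\|\chi g\|_\mu\le\|g\|_\mu\le1$. So $a=\chi g/C_0$ is an atom for suitable $C_0$.

When restricted to $I$, rescaled to the unit cube and divided by $h_I^\alpha$, all $I$-atoms lie in one fixed compact subset of $C^r(I_0)$. The $I$-atoms therefore have a $1/(8C_0)$-net for $[\cdot]_I$ that consists of at most $C$ atoms. Let $\{g_\nu\}$ be the union of these nets over $I\in\mathcal W$. By Step 2, the supports overlap at most a constant number $K$ of times.

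Put $C_2=1+C_0\sqrt\kappa$. By the net property and (9), whenever $x\in I\in\mathcal W$, every $P\in\mathcal S(x,h_I)$ can be written as

$$P=C_0J_xg_\nu+P',\qquad\|P'\|_x\le C_2,\qquad|P'|_{x,h_I}\le1/8.\tag{14}$$

*Step 4: descent through the critical scales.* Fix $x$ and $k$, and let $m=\max_\nu|\partial^kg_\nu(x)|$. Write $\delta_0=1$ and $\delta_i=\delta_i(x)$, and define

$$\phi_i=\max\{|\partial^kP(x)|:P\in\mathcal S(x,\delta_i)\}\quad(0\le i\le\kappa),\qquad\phi_{\kappa+1}=0.$$

By (9), $J_x\mathcal K\subset C\mathcal S(x,1)$, so $\omega_{\alpha,k}(x)\le C\phi_0$. It is thus enough to prove

$$\phi_i\le C(m+\phi_{i+1}),\qquad0\le i\le\kappa.\tag{15}$$

Choose a constant $\gamma\in(0,1)$ so small that $\eta=2^\alpha B\gamma^s\le1/(8C_2)$. If $i<\kappa$ and $\delta_{i+1}\ge\gamma\delta_i$, then (10) gives $\phi_i\le\gamma^{-\alpha}\phi_{i+1}$, which is enough.

In the remaining cases, let $U=U_i(x,\delta_i)$ and $V=V_{i+1}(x,\delta_{i+1})$, with $U=\{0\}$ if $i=0$ and $V=\{0\}$ if $i=\kappa$. For $u\in U$,

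$$\|u\|_x\le|u|_{x,\delta_i}.$$

If $i<\kappa$, then $\delta_{i+1}<1$, so $\lambda_{i+1}(x,2\delta_{i+1})<B$. Two applications of (10) show that for $v\in V$,

$$|v|_{x,\delta_{i+1}}\le2^\alpha B\|v\|_x,\qquad|v|_{x,\delta_i}\le\eta\|v\|_x.\tag{16}$$

Hence $U\cap V=\{0\}$, and $\mathcal P=U\oplus V$.

Take $P\in\mathcal S(x,\delta_i)$, decompose it by (14), and write $P'=u+v$. Then

$$|u|_{x,\delta_i}\le\tfrac18+\eta\|v\|_x\le\tfrac18+\eta\big(C_2+|u|_{x,\delta_i}\big)\le\tfrac14+\tfrac12|u|_{x,\delta_i}.$$

So $u\in\frac12\mathcal S(x,\delta_i)$ and $\|v\|_x\le C_2+1/2$. By (16), $v\in C\mathcal S(x,\delta_{i+1})$ when $i<\kappa$, while $v=0$ when $i=\kappa$. Applying $\partial^k$ at $x$ gives

$$\phi_i\le C_0m+\tfrac12\phi_i+C\phi_{i+1}.$$

This proves (15). ∎

*Proof of Theorem 1.* Let $\pi$ be the law of

$$f=\frac1{2K}\sum_\nu\zeta_\nu g_\nu,$$

with independent fair signs $\zeta_\nu$. For any two points, at most $2K$ of the supports contain either one. Hence $\|f\|_\alpha\le1$.

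For given $x$ and $k$, apply Lemma 2 to the term that maximizes $|\partial^kg_\nu(x)|$. By Proposition 1 the Bayes risk is at least $c\,\omega_{\alpha,k}(x)^q$. The Bayes risk is at most the maximal risk of $\bar f_k(x)$. By (4) and the properties of $Y(w)$ stated in Section 3, that maximal risk is at most $C\omega_{\alpha,k}(x)^q$. Since $\pi$ does not depend on $x$, integration against $Q$ gives (6). ∎

### 5.3 Theorem 2

*Part (a).* The class $\mathcal F_j$ is a nested union of Hölder balls, so it is convex and symmetric. By monotone convergence, its pointwise modulus has $L^2(Q)$ norm at most $\rho_j$. Moreover,

$$g\in\mathcal F_j,\ \ \|g\|_\mu^2\le j\quad\Longrightarrow\quad\|g\|_Q\le2\rho_j.\tag{17}$$

Otherwise $g/2$ would show that $\Omega_\alpha(j/4)>\rho_j^2\ge\tau e^{j/4}$ for one of the balls making up $\mathcal F_j$. This would give $T_\alpha(\tau)>\rho_j^2$, contrary to the definition of $\mathcal F_j$.

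Let $f\in\mathcal F_j$ and $u>0$. By (4), the $L^2(Q)$ norm of the bias of $\bar f$ and the Hilbert–Schmidt norm of $W$ are at most $2\rho_j$. The operator norm of $(\mathrm{Id}-\Pi)W$ is therefore at most $2\rho_j/\sqrt j$. By Gaussian concentration,

$$\|(\mathrm{Id}-\Pi)(\bar f-f)\|_Q\le4\rho_j+2\rho_ju$$

except with probability at most $e^{-ju^2/2}$.

By Lemma 1 and (17), each $Y(w_v)$ estimates $\langle v,f\rangle_Q$ with bias at most $2\rho_j$ and standard deviation at most $2\rho_j/\sqrt j$. All of their errors are at most $2\rho_j(1+u)$, except with probability at most $2\cdot5^je^{-ju^2/2}$. On that event the definition of $z$ gives

$$\|z-\Pi f\|_Q\le2\max_v|\langle v,z-\Pi f\rangle_Q|\le8\rho_j(1+u).$$

Altogether,

$$\mathbb P_f\big(\|f^{(j)}-f\|_Q>12\rho_j(1+u)\big)\le3\big(5e^{-u^2/2}\big)^j.$$

Since $5e^{-9/2}<1/16$, it follows that

$$\mathbb P_f\big(\|f^{(j)}-f\|_Q>48\rho_j\big)\le3\cdot16^{-j},\qquad\mathbb E_f\|f^{(j)}-f\|_Q^4\le C\rho_j^4.\tag{18}$$

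Now let $f\in\Lambda^\alpha$, and let $j$ be the least index with $A_\alpha(\tau)\le\rho_j^2$. Then $\rho_j^2\le2A_\alpha(\tau)$, and (18) holds at $j$ and at all larger indices.

On $\{\hat\jmath\le j\}$, the error of $\hat f_\tau$ is at most $96\rho_j+\|f^{(j)}-f\|_Q$. If $\hat\jmath=l>j$, the index $l-1$ was rejected. Then $\|f^{(l')}-f\|_Q>48\rho_{l'}$ for some $l'\ge l-1$, an event of probability at most $C16^{-l}$. By the Cauchy–Schwarz inequality,

$$\mathbb E_f\|\hat f_\tau-f\|_Q^2\le C\rho_j^2+C\sum_{l>j}2^l\tau\,4^{-l}\le CA_\alpha(\tau).$$

*Part (b).* The maximal risk is at least $\tau$, and by Theorem 1 it is at least $cR_\alpha$. The remaining term is handled by the constrained risk argument of Brown and Low (1996).

Suppose that $\Omega_\alpha(t)\ge\tau e^t$, and let $g$ attain $\Omega_\alpha(t)$. It may be assumed that $\|g\|_Q^2\ge256\tau$, since otherwise the bound $\tau$ suffices. The likelihood ratio of $g/2$ to 0 has second moment at most $e^{t/4}$ under $f=0$. By the Cauchy–Schwarz inequality,

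$$\mathbb E_{g/2}\|\tilde f\|_Q\le\tau^{1/2}e^{t/8}\le\|g\|_Q\big(\tau/\|g\|_Q^2\big)^{3/8}\le\|g\|_Q/8.$$

The risk at $g/2$ is thus at least $(3/8)^2\,\Omega_\alpha(t)$. ∎

### 5.4 Theorem 3

*Part (a).* If $I$ is sparse, then $c\psi_I\in\mathcal K$. If $\mathcal I$ is a finite family allowed in (8), then $c\sum_{I\in\mathcal I}\psi_I$ is allowed in the definition of $\Omega_\alpha(t)$. The core of $I$ has $Q$-measure at least $Q(I)/C_Q^2$. These facts give both lower bounds.

For the upper bounds, take $g\in\Lambda^\alpha$. The maximal dyadic cubes with $\sup_I|g|\ge h_I^\alpha$ are disjoint and cover $\{g\ne0\}$. On each of them $|g|\le(2h_I)^\alpha$, by maximality or because $I=I_0$. Taylor's theorem and the equivalence of norms on $\mathcal P$ then give

$$|g(x)-g(y)|\le Ch_I^\alpha\big(|x-y|/h_I\big)^{\min(\alpha,1)},\qquad x,y\in I.$$

So there is a constant $\ell$ such that each of these cubes has a dyadic subcube $I'$, $\ell$ generations down, on which $|g|\ge h_I^\alpha/2\ge h_{I'}^\alpha$. Therefore

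$$\sum h_{I'}^{2\alpha}\mu(I')\le\|g\|_\mu^2,\qquad\|g\|_Q^2\le C\sum h_{I'}^{2\alpha}Q(I').$$

This proves (8).

If $g\in\mathcal K$, each $I'$ is sparse and so lies in some $J\in\mathcal D_\alpha$. Let $J^*$ be the ancestor $\ell$ generations above $J$, or $I_0$ if there is none. Then $I\subset J^*$, and $|g|\le Ch_J^\alpha$ on $I$. Hence

$$\omega_\alpha^2\le C\sum_{J\in\mathcal D_\alpha}h_J^{2\alpha}\mathbf 1_{J^*}.$$

Integration and the doubling property give (7).

*Part (b).* The matrix entry in the statement is the maximum of $\beta_0^2$ over polynomials $P(u)=\sum_{i\le r}\beta_i((u-x)/\delta)^i$ satisfying

$$\delta^{-2\alpha}\sum_i\beta_i^2+\int_{|u-x|\le\delta}P^2\,d\mu\le1.\tag{19}$$

Multiply such a $P$ by a small constant and by a cutoff at scale $\delta$ that equals 1 at $x$ and vanishes for $|u-x|\ge\delta$. The product belongs to $\mathcal K$, which proves the lower bound for $\omega_\alpha$.

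Conversely, let $g\in\mathcal K$ with $g(x)\ne0$. Put $h=\max_{j\le r}|g^{(j)}(x)|^{1/(\alpha-j)}\le1$, and let $j$ attain the maximum. Let $\delta=bh$ for a sufficiently small constant $b$, and set $E=[x-\delta,x+\delta]\cap[0,1]$. By Taylor's theorem, on $E$,

$$|g|\le Ch^\alpha,\qquad|g^{(j)}-g^{(j)}(x)|\le h^{\alpha-j}/2.$$

All divided differences of order $j$ of $g$ on $E$ thus have modulus in $[a,3a]$, where $a=h^{\alpha-j}/(2\,j!)$.

Take distinct $t_0,\dots,t_j\in E\setminus\{x\}$, with $t_0$ farthest from $x$. Let $L_i$ be their Lagrange basis polynomials, and put $\Delta=\prod_{i\ge1}|x-t_i|$. Newton's remainder formula gives

$$\Big|g(x)-\sum_iL_i(x)g(t_i)\Big|=\Delta\,\big|g[t_1,\dots,t_j,x]-g[t_0,\dots,t_j]\big|\le6a\Delta.$$

On the other hand,

$$\sum_i|L_i(x)g(t_i)|\ge\Delta\sum_i\frac{|g(t_i)|}{\prod_{l\ne i}|t_i-t_l|}\ge\Delta\,\big|g[t_0,\dots,t_j]\big|\ge a\Delta.$$

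Therefore $|g(x)|\le7\sum_i|L_i(x)g(t_i)|$. It follows that some polynomial $P$ of degree at most $j$ has $P(x)=g(x)$ and $|P(t_i)|\le7|g(t_i)|$ for every $i$.

The polynomials of degree at most $j$ with $P(x)=g(x)$ form an affine space of dimension $j$. By Helly's theorem and compactness, one of them satisfies $|P|\le7|g|$ on all of $E$. Since $E$ has length at least $\delta$, its coefficients obey $|\beta_i|\le C\delta^\alpha$. So $cP$ satisfies (19), which proves the upper bound. ∎

### 5.5 Theorem 4

The upper bound follows from Theorems 1 and 3(a), applied conditionally on the points.

For the lower bound, let $f_j$ be the sum of $\zeta_I\psi_I$ over the dyadic cubes of side $2^{-j}$, with independent fair signs. Then $|\nabla^lf_j|\le C2^{-j(\alpha-l)}$ for $l\le r+1$. Because $0<s<1$,

$$\sum_{j\ge0}|\nabla^rf_j(x)-\nabla^rf_j(y)|\le C\sum_{j\ge0}\min\big(2^{-js},2^{j(1-s)}|x-y|\big)\le C|x-y|^s.$$

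Thus $f=c\sum_jf_j$, with $c\le1/2$ small, defines a prior on $\Lambda^\alpha$ that is independent of the design.

Condition on the design. For $I\in\mathcal D_\alpha$, Lemma 2 applies with $g=c\psi_I$. It bounds the conditional Bayes risk below by a constant times $h_I^{2\alpha}$ at every point of the core of $I$. Integrate against $Q$ and average over the design. ∎

### 5.6 Theorem 5

Here and in the next subsection, $\theta=2\alpha/(2\alpha+d)$, and $\theta_1$ is its value at $\alpha_1$. Constants may depend on $\alpha$, $\alpha_1$, $d$, $\sigma$ and the fixed law, but not on $n$. Let $N(I)$ count the sample points in $I$, and let $N=N(I_0)$. The quantities $R_\alpha$ and $\Omega_\alpha$ refer to the observed points. In both theorems, (iii) plainly implies (i).

Constant functions show that $\tau=R_{\alpha_1}\ge e^{-t_N}$, where $t_N=\log(1+N/\sigma^2)$. Since $\Omega_\alpha\le1$, only $t\le t_N$ can occur in (5). When $\alpha=\alpha_1$, (3) shows that only $t=0$ can occur. By Theorem 2(a), the conditional maximal risk of $\hat f$ is therefore at most

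$$C\big(R_\alpha+\Omega_\alpha(t_N)\big)\ \text{ for }\alpha\in[\alpha_0,\alpha_1],\qquad CR_{\alpha_1}\ \text{ for }\alpha=\alpha_1.\tag{20}$$

*(i) implies (ii).* Put $S_0=0$. The events $\{S_{i-1}<1/2,\ \xi_i>n\}$, $1\le i\le n/4$, are disjoint. By Markov's inequality each has probability at least $\mathbb P(\xi_1>n)/2$. On their union there is no sample point in $[1/2,1]$, so the functions $\pm c\psi_{[1/2,1]}$ produce the same data. Hence

$$\mathcal R_{\alpha_1}\ge cn\,\mathbb P(\xi_1>n),\qquad n\ge4.$$

Together with (i), this gives $\mathbb P(\xi_1>t)=O(t^{-1-\theta_1})$, which is (ii).

*(ii) implies (iii).* For $\alpha\le\alpha_1$, $\mathbb P(\xi_1>t)\le Ct^{-1-\theta}$. Call a dyadic interval *light* if $N(I)\le nh_I/4$. The first claim is that

$$\mathbb P(I\text{ is light})\le C(nh_I)^{-\theta}.\tag{21}$$

Multiply time by $n$, so that $I$ has endpoints $a$ and $a+u$, where $u=nh_I$. It may be assumed that $u\ge4$. The renewal measure gives mass at most $C$ to each unit interval. Decomposing according to the last renewal at or before $a$, the probability of no point in $(a,a+u/2]$ is at most

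$$C\sum_{l\ge0}\mathbb P(\xi_1>l+u/2)\le Cu^{-\theta}.$$

Consider the $\lfloor u/4\rfloor$ gaps that follow the first point after $a$. By Chebyshev's inequality, applied to these gaps truncated at $u$, their sum is at least $u/2$ with probability at most

$$4u^{-1}\,\mathbb E\min(\xi_1,u)^2\le Cu^{-\theta}.$$

Outside these two events $N(I)>u/4$. This proves (21).

Since $2\alpha>\theta$, (21) gives

$$\mathbb E\sum_{I\text{ light}}h_I^{2\alpha+1}\le C\sum_{j\ge0}2^{-2j\alpha}(n2^{-j})^{-\theta}\le Cn^{-\theta}.$$

A sparse interval that is not light has $h_I^{2\alpha+1}\le4\sigma^2/n$. Such intervals contribute at most $Cn^{-\theta}$ to (7). Intervals that are not light contribute at most $4\sigma^2t/n$ to (8).

Finally, $\mathbb EN\le Cn$, so $\mathbb Et_N\le C\log n$ by Jensen's inequality. The expectation of (20) is thus $O(n^{-\theta})$. ∎

### 5.7 Theorem 6

Let $\mathcal D^*_\alpha$ be the partition into maximal sparse cubes for the measure $n\sigma^{-2}G$. Let $h^*(x)$ be the side of its cube containing $x$, and put $p_I=G(I)/h_I^d$.

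*(i) implies (ii).* Take $\alpha=\alpha_1$. Theorem 1 for iid points and (7) give

$$\mathcal R_\alpha\ge c\int h^*(x)^{2\alpha}\,dx.$$

For almost every $x$, $p_I\to p(x)$ as the dyadic cubes $I$ shrink to $x$. A cube is sparse when $np_Ih_I^{2\alpha+d}\le\sigma^2$. Consequently

$$\liminf_{n\to\infty}n^\theta h^*(x)^{2\alpha}\ge c\,p(x)^{-\theta}$$

almost everywhere, with the right side infinite where $p(x)=0$. Fatou's lemma gives (ii).

*(ii) implies (iii).* Let $\alpha\le\alpha_1$, so that $\int p^{-\theta}<\infty$. If $nG(I)h_I^{2\alpha}\le b$, then Jensen's inequality gives

$$h_I^{2\alpha+d}\le(b/n)^\theta h_I^d\,p_I^{-\theta}\le(b/n)^\theta\int_Ip^{-\theta}.\tag{22}$$

In particular, $\int h^*(x)^{2\alpha}\,dx\le Cn^{-\theta}$.

Let $h(x)$ be the corresponding side for the observed points. Suppose that $x\in I\in\mathcal D^*_\alpha$, and that $I$ has a parent $J$. Either $h(x)\le h_I$, or

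$$h(x)^{2\alpha}\le\min\big(1,\sigma^2/N(J)\big)\le\frac{1+\sigma^2}{1+N(J)}.$$

The count $N(J)$ is binomial, and $J$ is not sparse for $n\sigma^{-2}G$. Hence

$$\mathbb E\,\frac1{1+N(J)}\le\frac1{nG(J)}\le Ch_I^{2\alpha}.$$

So $\mathbb E\,h(x)^{2\alpha}\le Ch^*(x)^{2\alpha}$, which also holds trivially when $I=I_0$. By (7), $\mathbb ER_\alpha\le Cn^{-\theta}$. In view of (20), this settles the case $\alpha=\alpha_1$.

For $\alpha<\alpha_1$ it remains to bound $\mathbb E\,\Omega_\alpha(t_N)$, where $t_N\le C\log n$. Put $h_0=n^{-1/(2\alpha+d)}$ and $\eta=\min(\theta,1-\theta)/2$. There are at most $2n$ dyadic cubes of side at least $h_0$. By the Chernoff bound, with probability at least $1-2/n$ all of them satisfy

$$nG(I)\le2N(I)+16\log n.\tag{23}$$

Off this event use $\Omega_\alpha\le1$. On it, divide any family allowed in (8) into three parts.

The cubes with $h_I<h_0$ contribute at most $h_0^{2\alpha}=n^{-\theta}$.

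The cubes with $N(I)\ge n^{1-\eta}h_I^d$ contribute at most $Cn^{\eta-1}\log n=O(n^{-\theta})$.

Each remaining cube has $n^{1-\eta}h_I^d\ge n^{\theta-\eta}$, so (23) gives $p_I\le Cn^{-\eta}$. It also has $h_I^{2\alpha}N(I)\le\sigma^2t_N$, so (23) gives $nG(I)h_I^{2\alpha}\le C\log n$. The first inequality of (22), followed by Jensen's inequality with exponent $\theta_1$, yields

$$h_I^{2\alpha+d}\le C\Big(\frac{\log n}n\Big)^\theta n^{-\eta(\theta_1-\theta)}\int_Ip^{-\theta_1}.$$

The cubes are disjoint and $\theta_1>\theta$, so these terms sum to $O(n^{-\theta})$. The expectation of (20) is therefore $O(n^{-\theta})$. ∎

## References

Antoniadis, A., Pensky, M. and Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM Probab. Stat.* **18** 1–41.

Brown, L. and Low, M. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

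Cai, T. (1999). Adaptive wavelet estimation: A block thresholding and oracle inequality approach. *Ann. Statist.* **27** 898–924.

Cai, T. and Brown, L. (1999). Wavelet estimation for samples with random uniform design. *Statist. Probab. Lett.* **42** 313–321.

Cai, T. and Low, M. (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. *Ann. Statist.* **33** 184–213.

Carruth, J., Frei-Pearson, A., Israel, A. and Klartag, B. (2020). A coordinate-free proof of the finiteness principle for Whitney's extension problem. *Rev. Mat. Iberoam.* **36** 1917–1956.

Chicken, E. (2003). Block thresholding and wavelet estimation for nonequispaced samples. *J. Statist. Plann. Inference* **116** 113–129.

Chicken, E. (n.d.). Nonparametric regression on random processes and designs. Manuscript, Florida State University.

Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

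Fan, J. and Gijbels, I. (1992). Variable bandwidth and local linear regression smoothers. *Ann. Statist.* **20** 2008–2036.

Fefferman, C. (2005). A sharp form of Whitney's extension theorem. *Ann. of Math.* **161** 509–577.

Gaïffas, S. (2009). Uniform estimation of a signal based on inhomogeneous data. *Statist. Sinica* **19** 427–447.

Guerre, E. (2000). Design adaptive nearest neighbor regression estimation. *J. Multivariate Anal.* **75** 219–244.

Hall, P., Kerkyacharian, G. and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.* **26** 922–942.

Ibragimov, I. and Khas'minskii, R. (1985). On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory Probab. Appl.* **29** 18–32.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* **46** 1603–1629.

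Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli* **10** 1053–1105.

Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.* **44** 1346–1371.

Lepski, O. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

Pathak, R., Ma, C. and Wainwright, M. (2022). A new similarity measure for covariate shift with applications to nonparametric regression. *Proceedings of the 39th International Conference on Machine Learning*.

Pathak, R., Wainwright, M. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.* **52**.

Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* **30** 1845–1877.
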